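# Convexification of Sensor Pointing Constraints in Soft Landing: The Sensor Suites for Which the Relaxation Is Exact at All Cone Angles

Claude

*Autonomous unpublished manuscript*

**Abstract**—The standard lossless convexification of planetary soft landing represents the viewing requirements of a lander by one cone on the thrust direction. Sensors mounted off the thrust axis, however, compete for a single roll angle. This paper imposes any number of sensor cones, with axes fixed in the surface frame, directly on the attitude. The attitude is treated as a control without rate limits and is relaxed to the convex hull of the rotation group. We determine all sensor suites for which this relaxation gives exactly the convex hull of the attainable thrust directions at every choice of cone angles. They form three families, subject to one sign condition, and in each family the relaxation needs at most five second-order cones. For these suites, an admissible attitude history attains the relaxed optimal cost if the state constraints are active only on a set of times of measure zero. If the relaxed solution stays clear of the state constraints, and the planet's axis is oblique to one or two specified directions, then the relaxed thrust is itself optimal. For every other suite, there are cone angles and landing data for which the relaxation has a loss.

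**Index Terms**—Attitude constraints, lossless convexification, optimal control, planetary soft landing, second-order cone programming.

## I. INTRODUCTION

A planetary lander in powered descent must come to rest as near as possible to its target, with as little fuel as possible, while its instruments keep the ground in view and the Sun out of view. The admissible controls form a nonconvex set. A convex relaxation of this set is called lossless when solving the relaxed problem also solves the original one.

Açıkmeşe and Ploen [2] found such a relaxation for the lower bound on the thrust magnitude. Açıkmeşe, Carson, and Blackmore [1] added a pointing constraint and the rotation of the planet. Their pointing constraint is motivated by navigation sensors but is placed on the thrust vector, and they leave constraints on the attitude, together with attitude dynamics, to later work. With several sensors off the thrust axis, a thrust direction is usable only if one roll angle suits all of them. This coupling remains even when the vehicle turns infinitely fast. It raises the question studied here: *for which arrangements of sensors does the convexification survive?*

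Later work treats several thrust directions through semi-continuous inputs [3], and gives general conditions under which a control set can be replaced by its convex hull [4]. The second approach needs a description of that hull, which is the difficulty in our setting. Pointing constraints on the attitude have been handled by semidefinite programming for reorientation [5], and by sequential convex programming, without a guarantee of global optimality, for six-degree-of-freedom trajectories [6].

The convex hull of the rotation group is described by a $4\times4$ linear matrix inequality [7], [8]. Some linear images of the group are already convex: all planar images [9], the set of diagonals [10], and the set of strictly upper triangular parts [11]. The closest work to our geometric result is that of Ramachandran, Shu, and Wang [11], who use convex images to obtain exact relaxations with one constraint or with certain low-rank constraints. In landing, the thrust direction lies on a sphere, so the relevant image is not convex. Moreover, one relaxation must serve every linear objective in that direction.

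We classify the sensor suites, of any size, whose relaxation is exact at all cone angles (Theorem 1). Two of the three families allow arbitrarily many distinct sensors. The third consists of limits on the deviations of three orthogonal body axes from a nominal frame. We then carry the classification over to the landing problem in both directions (Theorems 2 and 3). To our knowledge, no such classification has been given before.

### A. Notation

The unit sphere of $\mathbb R^3$ is $\mathbb S^2$, the Euclidean norm is $\|\cdot\|$, and $\langle B,R\rangle=\operatorname{tr}B^TR$. The imaginary unit is $\mathrm j$. We write $v\parallel w$ for linearly dependent vectors. Lines, planes, and edges of half-planes pass through the origin unless they are called affine. The support function of a set $Z$ is $h_Z(y)=\max_{u\in Z}y^Tu$.

## II. PLANETARY LANDING WITH SENSOR POINTING CONSTRAINTS

We use the translational model of [1]. Let $\omega$ be the angular velocity of the planet, and define $S$ by $Sv=\omega\times v$. In the surface frame, the position $r$, mass $m$, thrust $T$, and throttle $\Gamma$ satisfy

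$$\ddot r+2S\dot r+S^2r=g+T/m,\qquad \dot m=-\alpha\Gamma,\qquad 0<\rho_1\le\Gamma\le\rho_2, \tag{1}$$

where $g$ and $\alpha>0$ are constant. With $\hat z$ the unit vertical and $t_f$ free, the boundary conditions are

$$(r,\dot r)(0)=x_0,\quad m(0)=m_0,\quad \hat z^Tr(t_f)=0,\quad \dot r(t_f)=0,\quad m(t_f)\ge m_{\rm dry}>0. \tag{2}$$

For a glide slope angle $\gamma\in(0,\pi/2)$, the state constraints are

$$\|\dot r(t)\|\le V_{\max},\qquad G(r(t)-r(t_f))\ge0, \tag{3}$$

where $G(p):=\hat z^Tp-\tan\gamma\,\|p-(\hat z^Tp)\hat z\|$.

The attitude $R\in SO(3)$ maps body vectors to surface vectors. The engine thrusts along a unit body vector $b_0$. Sensor $i$, for $i=1,\dots,k$, has a unit boresight $b_i$ in the body frame. It must stay within an angle $\theta_i\in[0,\pi]$ of a unit reference direction $n_i$ in the surface frame:

$$f_i(R):=n_i^TRb_i\ge c_i:=\cos\theta_i. \tag{4}$$

A keep-out cone has the same form with $n_i$ reversed. An attitude satisfying (4) for all $i$ is *admissible*. The *suite* consists of $b_0$ and the pairs $(n_i,b_i)$; it does not include the angles. The pointing constraint of [1] is the case $k=1$, $b_1=b_0$.

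*Problem 1 (Landing With Sensor Constraints):* Given a target $r_\star$ on the surface, minimize first $\|r(t_f)-r_\star\|$ and then $\int_0^{t_f}\Gamma\,dt$, subject to (1)–(3) and $T=\Gamma Rb_0$, where $R(t)$ is measurable and admissible.

Every trajectory ends at the apex of the glide slope cone, so that constraint cannot be inactive throughout. We use the following substitute.

*Definition 1:* A trajectory is *clear* if, for some $\varepsilon>0$ and all $t\in[0,t_f]$,
$$\|\dot r(t)\|<V_{\max},\qquad G(r(t)-r(t_f))\ge\varepsilon(t_f-t)^2 .$$

This holds, for example, if (3) is strict before touchdown and $\ddot r$ has a limit at $t_f$ in the interior of the cone.

## III. LOSSLESS CONVEXIFICATION

The rotation with unit quaternion $q=(q_0,q_1,q_2,q_3)$ is a linear function $\mathcal R(qq^T)$ of $qq^T$. We will need the entries

$$\begin{aligned}R_{11}&=q_0^2+q_1^2-q_2^2-q_3^2,& R_{22}&=q_0^2-q_1^2+q_2^2-q_3^2,\\ R_{33}&=q_0^2-q_1^2-q_2^2+q_3^2,& R_{13}+\mathrm jR_{23}&=2(q_0+\mathrm jq_3)(q_2-\mathrm jq_1).\end{aligned} \tag{5}$$

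The set $\mathcal O:=\operatorname{conv}SO(3)$ equals $\{\mathcal R(X):X\succeq0,\ \operatorname{tr}X=1\}$, and it contains a neighborhood of zero in $\mathbb R^{3\times3}$ [7], [8].

*Problem 2 (Relaxed Landing Problem):* Minimize the same costs, subject to (1)–(3) and
$$T=Wb_0,\qquad W\in\Gamma\mathcal O,\qquad f_i(W)\ge c_i\Gamma\quad(i=1,\dots,k). \tag{6}$$

These constraints are convex in $(T,W,\Gamma)$. For $k=1$ and $b_1=b_0$, they reduce to the relaxation of [1].

*Remark 1:* By Brickman's theorem [9], two quadratic forms map the unit sphere of $\mathbb R^4$ onto a convex set. Apply this to $f_i$ and an arbitrary linear objective. It follows that $\mathcal O\cap\{f_i\ge c_i\}$ is the convex hull of the attitudes allowed by sensor $i$. Thus (6) is the tightest relaxation that convexifies the sensors one at a time.

The true and relaxed sets of thrust directions are

$$\begin{aligned}D&=\{Rb_0:R\in SO(3),\ f_i(R)\ge c_i\ \forall i\},\\ K&=\{Mb_0:M\in\mathcal O,\ f_i(M)\ge c_i\ \forall i\}.\end{aligned}$$

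Both are compact, and $\operatorname{conv}D\subseteq K$. By measurable selection, the control constraints of Problems 1 and 2 say that $u:=T/\Gamma$ lies in $D$ and in $K$, respectively.

*Definition 2:* A suite is *exact* if $K=\operatorname{conv}D$ for all angles $\theta_1,\dots,\theta_k$.

Write $b_i=\epsilon_ib_0+\beta_i$ with $\beta_i\perp b_0$, and put $C_i=n_i\beta_i^T$. Sensor $i$ is *on-axis* if $\beta_i=0$, and *off-axis* otherwise.

*Definition 3:* A suite is *one-sided* if there are matrices $C',C''$ with $C_i\in\mathbb RC'+\mathbb R_{\ge0}C''$ for all $i$. We distinguish three types of suite.

- *Type A (planar).* All $n_i$ lie in one plane, and $b_0,b_1,\dots,b_k$ lie in one plane.
- *Type B (single reference).* All $n_i$ lie in one plane, and those of the off-axis sensors lie on one line.
- *Type C (diagonal).* There are orthonormal bases $(E_1,E_2,E_3)$ of the surface frame and $(e_1,e_2,e_3)$ of the body frame, with $e_3=b_0$, such that each $n_ib_i^T$ equals $\pm E_le_l^T$ for some $l$.

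For types A and B, the *free direction* is a unit normal of a chosen plane containing the $n_i$. For type C, the *free directions* are $E_1$ and $E_2$.

In each type the $C_i$ span at most two dimensions, and one-sidedness means that they fit in a closed half-plane.

Our arguments use certain discs in $\mathcal O$. Complete unit vectors $\nu$ and $w$ to right-handed orthonormal bases $(\nu,\nu',\nu'')$ and $(w,w',w'')$. For $\xi=\xi_1+\mathrm j\xi_2$, let
$$M(\xi)=\nu w^T+\xi_1(\nu'w'^T+\nu''w''^T)+\xi_2(\nu''w'^T-\nu'w''^T).$$
The rotations with $Rw=\nu$ are the matrices $M(\xi)$ with $|\xi|=1$. Since $\nu$ is an extreme point of the unit ball, the matrices $M\in\mathcal O$ with $Mw=\nu$ are those with $|\xi|\le1$. On this disc,

$$f_i(M(\xi))=(n_i^T\nu)(b_i^Tw)+\operatorname{Re}(\zeta_i\xi), \tag{7}$$

where
$$\zeta_i=\zeta_i(\nu,w):=(n_i^T\nu'-\mathrm j\,n_i^T\nu'')(b_i^Tw'+\mathrm j\,b_i^Tw''). \tag{8}$$

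Changing the two completions multiplies all $\zeta_i$ by one unit complex number. When $w=b_0$, we call the disc the *roll disc* over $\nu$. In that case
$$\zeta_i=\zeta(C_i),\qquad \zeta(C):=(\nu'-\mathrm j\nu'')^TC(w'+\mathrm jw''), \tag{9}$$
and $\zeta$ is real-linear.

*Lemma 1:* For a one-sided suite, $K\cap\mathbb S^2=D$.

*Proof:* Let $u\in K\cap\mathbb S^2$. Some $M(\xi)$ in the roll disc over $u$ satisfies all the sensor constraints. Choose $\xi'\ne0$ with $\operatorname{Re}(\zeta(C')\xi')=0$, and choose its sign so that $\operatorname{Re}(\zeta(C'')\xi')\ge0$. By (7) and (9), no $f_i$ decreases along the ray $\xi+t\xi'$, $t\ge0$. The ray meets the unit circle at an admissible attitude, so $u\in D$. The reverse inclusion is immediate. ∎

Moving to the boundary along a direction that violates no inequality is a familiar device in trust-region problems [12]. The next lemma shows that, for the three types, the unit vectors of $K$ generate $K$.

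*Lemma 2:* For a suite of type A, B, or C, the set $K$ consists of the vectors $u$ with $\|u\|\le1$ for which the corresponding system below has a solution.

A) Take coordinates with all $n_i\in\mathbb R^2\times\{0\}$, and write $\beta_i=\eta_id$ with $d\perp b_0$ a unit vector. The unknown is $v\in\mathbb R^2\times\{0\}$:
$$n_i^T(\epsilon_iu+\eta_iv)\ge c_i,\qquad \|(u_1+v_2,\,u_2-v_1)\|+\|(u_1-v_2,\,u_2+v_1)\|\le2. \tag{10}$$

B) Reversing pairs $(n_i,b_i)$ where needed, let all off-axis sensors have $n_i=n$, a unit vector in the plane of the references. The unknown is $v\perp b_0$:
$$\epsilon_in_i^Tu+\beta_i^Tv\ge c_i,\qquad \|(n^Tu,v)\|\le1. \tag{11}$$

C) Use the bases of Definition 3, made right-handed by reversing $E_1$ or $e_1$ if needed. The unknowns are $a_0,\dots,a_3\ge0$ with sum one. Let $\delta_l$ be the expression for $R_{ll}$ in (5), with the squares of $q_0,\dots,q_3$ replaced by $a_0,\dots,a_3$. Require $\pm\delta_l\ge c_i$ whenever $n_ib_i^T=\pm E_le_l^T$, and
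$$u_3=\delta_3,\quad |u_1|\le2(\sqrt{a_0a_2}+\sqrt{a_1a_3}),\quad |u_2|\le2(\sqrt{a_0a_1}+\sqrt{a_2a_3}). \tag{12}$$

Moreover, $K=\operatorname{conv}(K\cap\mathbb S^2)$. If $y$ is orthogonal to no free direction, then every maximizer of $y^Tu$ over $K$ is a unit vector.

*Proof:* Let $u=Mb_0$, where $M\in\mathcal O$ satisfies the sensor constraints. The spectral norm of $M$ is at most one, so $\|u\|\le1$.

In case A, take for $v$ the projection of $Mb$ onto the reference plane, with $b=d$. Let a bar denote the first two coordinates. The sum of norms in (10) is twice the spectral norm of the $2\times2$ matrix $[\bar u\ \bar v]$, so (10) holds. In case B, take for $v$ the projection of $M^Tn$ onto $b_0^\perp$. In case C, write $M=\mathcal R(X)$ and take for $a$ the diagonal of $X$. Then (12) follows from (5) and the nonnegativity of the $2\times2$ principal minors of $X$.

Conversely, let $\|u\|\le1$ and let the system have a solution.

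In cases A and B, take the reference plane to be $\mathbb R^2\times\{0\}$ and put
$$u^\pm=\big(\bar u,\pm\sqrt{1-\|\bar u\|^2}\big).$$
Then $n_i^Tu^\pm=n_i^Tu$. Let $M$ range over the roll disc over $u^\pm$.

In case A, $Md$ fills the unit disc orthogonal to $u^\pm$. Its projection onto the reference plane therefore fills the possibly degenerate ellipse $\{p:pp^T\preceq I-\bar u\bar u^T\}$. This ellipse contains $\bar v$, because $[\bar u\ \bar v]$ has norm at most one.

In case B, the projection of $M^Tn$ onto $b_0^\perp$ fills the disc of radius $\sqrt{1-(n^Tu)^2}$, which contains $v$.

In both cases $u^\pm\in K$, and $u$ lies on the segment between them.

In case C, put $s=(1+u_3)/2$ and $\varrho=2\sqrt{s(1-s)}=\sqrt{1-u_3^2}$. There are $\vartheta,\vartheta'\in[0,\pi/2]$ such that
$$(a_0,a_1,a_2,a_3)=\big(s\cos^2\vartheta,\ (1-s)\sin^2\vartheta',\ (1-s)\cos^2\vartheta',\ s\sin^2\vartheta\big).$$
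Our assumptions now read
$$|u_1|\le\varrho\cos(\vartheta-\vartheta'),\qquad |u_2|\le\varrho\sin(\vartheta+\vartheta'),\qquad u_1^2+u_2^2\le\varrho^2 .$$
Hence there is an angle $\varphi$ for which $\kappa=\cos2\varphi$ satisfies
$$\cos2(\vartheta+\vartheta')\le\kappa\le\cos2(\vartheta-\vartheta'),\qquad \frac{2u_1^2}{\varrho^2}-1\le\kappa\le1-\frac{2u_2^2}{\varrho^2}. \tag{13}$$
Indeed, each lower bound is at most each upper bound. If $\varrho=0$, omit the second pair of bounds. In all cases, $|u_1|\le\varrho|\cos\varphi|$ and $|u_2|\le\varrho|\sin\varphi|$.

Consider the quaternions
$$q_0+\mathrm jq_3=\sqrt s\,e^{\mathrm j\psi},\qquad q_2-\mathrm jq_1=\sqrt{1-s}\,e^{\mathrm j(\varphi-\psi)},\qquad\psi\in\mathbb R .$$
All have thrust direction $(\varrho\cos\varphi,\varrho\sin\varphi,u_3)$. The points $(\cos2\psi,\cos2(\varphi-\psi))$ trace a possibly degenerate ellipse with convex hull
$$\{(x,x')\in[-1,1]^2:(\kappa-xx')^2\le(1-x^2)(1-x'^2)\}.$$
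By the first pair of bounds in (13), this hull contains $(\cos2\vartheta,\cos2\vartheta')$. Some convex combination of the matrices $qq^T$ therefore has diagonal $a$, and so satisfies the sensor constraints. Only $\cos2\varphi$ was prescribed, so all four unit vectors $(\pm\varrho\cos\varphi,\pm\varrho\sin\varphi,u_3)$ lie in $K$. They are the vertices of a rectangle containing $u$.

In every case, $u$ lies in a segment or rectangle whose vertices are in $K\cap\mathbb S^2$ and whose sides run along the free directions. This proves the first two assertions. If $\|u\|<1$ and $y$ is orthogonal to no free direction, then one of the vertices has a strictly larger inner product with $y$ than $u$ has. ∎

The main result says that there are no other exact suites.

**Theorem 1:** *A suite is exact if and only if it is one-sided and of type A, B, or C. For every other suite, there are angles for which the admissible attitudes have nonempty interior in $SO(3)$ and $K\ne\operatorname{conv}D$.*

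*Proof:* Sufficiency follows from Lemmas 1 and 2. The converse rests on Lemmas 3–5 of the Appendix.

Call a subsuite *thin* if no linear combination of its matrices $n_ib_i^T$ is a rotation. By rank, a subsuite is thin if its references, or its boresights, lie in a plane. If some thin subsuite is not exact, then Lemma 5 supplies the required angles, with $\theta_i=\pi$ for the remaining sensors. It therefore suffices to assume that every thin subsuite is exact, and to deduce that the suite is one-sided and of one of the three types.

Call two off-axis sensors $i,l$ an *orthogonal pair* if $n_i\perp n_l$ and $b_0,b_i,b_l$ are orthonormal. Every pair is thin. By Lemma 4, any two off-axis sensors satisfy

$$n_i\parallel n_l,\quad\text{or}\quad\beta_i\parallel\beta_l,\quad\text{or they form an orthogonal pair.} \tag{14}$$

*1) If there is an orthogonal pair, the suite is of type C.* Number the pair 1, 2. Take right-handed bases with $n_l=E_l$ and $b_l=e_l$ for $l=1,2$, so that $e_3=\pm b_0$. Number any other sensor 3.

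Suppose that sensor 3 is off-axis. If $\beta_3$ were parallel to neither $e_1$ nor $e_2$, then (14) would make $n_3$ parallel to both $E_1$ and $E_2$. By symmetry, we may assume $\beta_3\parallel e_1$. Applying (14) to sensors 2 and 3 leaves two cases, and the triple is thin in both.

- If $n_3\parallel E_2$, then $\zeta_2(n_1,b_0)$ and $\zeta_3(n_1,b_0)$ are independent over $\mathbb R$ by (8). This contradicts Lemma 3(iii).
- If $n_3\perp E_2$ and $b_3=\pm e_1$, then $\zeta_1(n_2,b_0)$ and $\zeta_3(n_2,b_0)$ are dependent only when $n_3\parallel E_1$. Lemma 3(iii) thus gives $n_3b_3^T=\pm E_1e_1^T$.

Suppose instead that sensor 3 is on-axis and that $n_3\ne\pm E_3$. The triple is thin, since any linear combination has columns proportional to $E_1$, $E_2$, and $n_3$. By symmetry, we may assume $n_3^TE_2\ne0$. Take $\lambda=(2,1,1)$ and $B=\operatorname{diag}(2,1,-1)$. By (5),
$$\langle B,R\rangle=2(q_0^2+q_1^2)-4q_3^2,$$
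so the maximizers are exactly the rotations with $Re_1=E_1$. On their disc, $\zeta_2=1$ and $\zeta_3=\pm(n_3^TE_3+\mathrm j\,n_3^TE_2)$. This contradicts Lemma 3(i). Hence $n_3=\pm E_3$, and the suite is of type C.

*2) If there is no orthogonal pair, the suite is of type A or B.* Among the off-axis sensors, either all $n_i$ are parallel or all $\beta_i$ are parallel. To see this, suppose $n_1\nparallel n_2$. Then $\beta_1\parallel\beta_2$ by (14). Any other $n_i$ fails to be parallel to one of $n_1,n_2$, so $\beta_i\parallel\beta_1$.

It remains to show that all references lie in a plane. Suppose that sensors 1, 2, 3, on-axis or not, have independent references. By the preceding paragraph, we can write $\beta_i=\eta_id$ for $i=1,2,3$, with one unit vector $d\perp b_0$. The triple is therefore thin.

If all three $\eta_i$ vanish, take $c_1=c_2=c_3=0$ for this triple. Then $0\in K$. But the linear function $\sum_i\epsilon_in_i^Tu$ is positive on $D$, so $0\notin\operatorname{conv}D$, a contradiction.

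Otherwise, let $\nu$ be the unit vector along $\sum_i\eta_in_i$. Choose a unit vector $w\in\operatorname{span}(b_0,d)$, with $w^Td>0$, that is parallel to none of $b_1,b_2,b_3$. A positive multiple $B$ of $\nu w^T$ agrees with $C_1+C_2+C_3$ on $b_0^\perp$, and its maximizers are the rotations with $Rw=\nu$. In (8), the three body factors are nonzero real multiples of one complex number, while the three surface factors span $\mathbb C$ over $\mathbb R$. This contradicts Lemma 3(i) with $\lambda=(1,1,1)$.

*3) The suite is one-sided.* In each type, the off-axis sensors form a thin subsuite. Their matrices $C_i$ lie in a two-dimensional space on which the map $\zeta$ of (9) is injective for a suitable $\nu$:

- For type A, use the matrices $pd^T$ with $p$ in the reference plane, and take $\nu$ normal to that plane.
- For type B, use the matrices $np^T$ with $p\perp b_0$, and take $\nu\perp n$.
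- For type C, use the span of $E_1e_1^T$ and $E_2e_2^T$, and take $\nu=(E_1+E_2)/\sqrt2$.

By Lemma 3(ii), the numbers $\zeta(C_i)$ lie in a closed half-plane. Hence so do the $C_i$. ∎

We now return to the landing problem. Part 1 of the next theorem uses the classical bang-bang argument [13]. Part 2 adapts the extreme point reasoning of [1].

**Theorem 2:** *Let the suite be one-sided and of type A, B, or C. Consider an optimal solution of Problem 2, with direction $u^*=T/\Gamma$.*

1. *If the constraints (3) are active only on a set of times of measure zero, then Problem 1 has an optimal solution with the same time of flight, throttle, and landing point. This holds for every $\omega$.*
2. *Suppose that the solution is clear, and that $\omega^TN\ne0$ and $\omega\times N\ne0$ for each free direction $N$. Then $u^*(t)\in D$ almost everywhere, so $T$ itself is an optimal thrust for Problem 1.*

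*Proof:* Problem 2 is a relaxation, so a feasible solution of Problem 1 with the relaxed optimal costs is optimal. Put $\sigma=\Gamma/m$ and $p(t)=e^{tS}r(t)$. Then (1) becomes
$$\ddot p=e^{tS}(g+\sigma u). \tag{15}$$

*Part 1.* The times in $(0,t_f)$ at which (3) is strict form an open set of full measure. Divide it into countably many compact intervals $J$ with disjoint interiors. Take them so short that, from the optimal state at the left end of $J$, any $u$ with $\|u\|\le1$ keeps (3) satisfied on $J$. Here the throttle and the apex of the cone are held fixed. Such a division exists because the state deviates by $O(|J|)$, while the margins in (3) are bounded below on compact subsets of the open set.

The Lyapunov–Aumann theorem [14] states that, for an integrable matrix function $F$ and a compact set $D$, the integrals $\int_JFu\,dt$ over measurable $u\in D$ and over measurable $u\in\operatorname{conv}D$ form the same set. Since $K=\operatorname{conv}D$, we can replace $u^*$ on each $J$ by a $D$-valued function while preserving
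$$\int_J\sigma e^{tS}u\,dt\qquad\text{and}\qquad\int_Jt\,\sigma e^{tS}u\,dt. \tag{16}$$
By (15), the state is unchanged at every time that is not interior to one of the intervals, including $t_f$. The new solution is feasible for Problem 1 and has the same costs.

*Part 2.* Fix $t_f$ and the final state, and integrate (15) backward. A change of at most $\eta$ in the thrust acceleration changes $r(t)$ by at most $\eta(t_f-t)^2/2$, and changes $\dot r(t)$ by $O(\eta)$. The solution is clear and $G$ is Lipschitz. Hence, for some $\eta>0$, all such changes preserve (3).

For small $\delta\ge0$, consider a vehicle that starts at time $\delta$ with mass $m_0$ and uses the optimal throttle on $[\delta,t_f]$. Its ratio of throttle to mass is
$$\sigma_\delta(t)=\frac{\Gamma(t)}{m_0-\alpha\int_\delta^t\Gamma}.$$
For a measurable $K$-valued $u$, let $\Xi_\delta(u)$ be its position and velocity at time $\delta$, found by backward integration. The map $\Xi_\delta$ is affine. As $\delta\to0$, we have $\sigma_\delta-\sigma\to0$ uniformly and $\Xi_\delta(u)\to\Xi_0(u)$.

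Suppose that $x_0=\Xi_0(u^*)$ is interior to the convex range of $\Xi_0$. Choose seven controls whose images are the vertices of a simplex with $x_0$ in its interior. After contracting them toward $u^*$, we may assume that they are uniformly as close to $u^*$ as we wish. For small $\delta>0$, some convex combination $u$ of them then satisfies
$$\Xi_\delta(u)=x_0,\qquad \|\sigma_\delta u-\sigma u^*\|\le\eta\ \text{ on }[\delta,t_f].$$
Shifting time by $\delta$ gives a feasible solution with the same landing point and less fuel, a contradiction.

Thus the range has a supporting hyperplane at $x_0$. Now $\Xi_0(u)$ is an invertible affine function of the integrals (16), taken over $[0,t_f]$. It follows that, for some $(p_0,p_1)\ne0$ and almost every $t$, the vector $u^*(t)$ maximizes $y(t)^Tu$ over $K$, where
$$y(t)=e^{-tS}(p_0+tp_1).$$

For a free direction $N$, the hypothesis on $\omega$ gives
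$$e^{tS}N=N_0+N_1\cos\|\omega\|t+N_2\sin\|\omega\|t,$$
with $N_0,N_1,N_2$ nonzero and mutually orthogonal. The functions $1$, $\cos\|\omega\|t$, $\sin\|\omega\|t$ and their products with $t$ are linearly independent. Hence the analytic function $N^Ty(t)=(e^{tS}N)^T(p_0+tp_1)$ is not identically zero, and it has finitely many zeros in $[0,t_f]$. Lemma 2 gives $\|u^*\|=1$ almost everywhere, and Lemma 1 gives $u^*\in D$. ∎

For all remaining suites, the gap between $K$ and $\operatorname{conv}D$ affects some landing problem.

**Theorem 3:** *Let the suite be inexact, let the angles be those provided by Theorem 1, and let $\omega$ be arbitrary. There are landing data, including a choice of $\hat z$ and with $\rho_1=\rho_2$, such that Problem 2 has a clear optimal solution that reaches the target, while no feasible solution of Problem 1 reaches the target with as little fuel.*

*Proof:* Choose a unit vector $\bar y$ with $h_K(\bar y)>h_D(\bar y)$. The set $D$ has interior in $\mathbb S^2$, so $h_K(\bar y)+h_K(-\bar y)>0$. Choose $\hat z=\pm\bar y$ with $h_K(\hat z)>0$. Let $r_\star=0$ and $g=-g_0\hat z$ with $g_0>0$. Choose the constant throttle so that $\sigma(0)h_K(\hat z)=3g_0$. Fuel use is then proportional to the time of flight.

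Take $t_f$ small. If $\hat z=\bar y$, let $t_0=0$ and $\mu(t)=1$. Otherwise let $\mu(t)=t-t_0$, with $t_0>0$ small compared with $t_f$. Put $y(t)=\mu(t)e^{-tS}\hat z$, and let $u^*(t)$ be a measurable maximizer of $y(t)^Tu$ over $K$. Define $x_0$ by integrating backward from rest at the origin at time $t_f$.

As $t_f\to0$, the position and velocity tend to zero, and $\hat z^Tu^*\to h_K(\hat z)$ uniformly on $(t_0,t_f]$. For small $t_f$ we therefore have
$$\hat z^T\ddot r\ge g_0,\qquad y^Tg+\sigma h_K(y)\ge g_0\mu\qquad\text{on }(t_0,t_f],$$
and $\ddot r$ is bounded on $[0,t_f]$ independently of $t_0$. If $t_0/t_f$ is small, it follows that
$$\hat z^Tr\ge g_0(t_f-t)^2/4,\qquad \|r\|=O((t_f-t)^2)$$
on all of $[0,t_f]$. So the solution is feasible and clear for small $\gamma$, small $m_{\rm dry}$, and large $V_{\max}$. It also follows that
$$H(\tau):=\int_\tau^{t_f}\big(y^Tg+\sigma h_K(y)\big)dt>0\qquad(0\le\tau<t_f).$$

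Let a $K$-valued control $u$ bring $x_0$ to rest at the origin at a time $\tau\le t_f$. By (15), the derivative of $\hat z^T(\mu\dot p-\dot\mu p)$ is $y^T(g+\sigma u)$. Integrating along both trajectories gives
$$\int_0^\tau\sigma\big(y^Tu-h_K(y)\big)dt=H(\tau).$$
The left side is nonpositive. Hence $\tau=t_f$, which shows that $u^*$ is optimal, and $y^Tu=h_K(y)$ almost everywhere. No $D$-valued control satisfies this equality, because $h_D(y(t))<h_K(y(t))$ for small $t$. ∎

Under the hypotheses of Theorem 2, part 2, a landing is obtained in two steps:

1. Solve Problem 2, with $K$ described by Lemma 2.
2. At each time, set $\nu=T/\Gamma$ and $w=b_0$, and choose a roll $\xi$ in the intersection of the $k$ circular arcs given by (4) and (7).

Three limits of these results should be noted. The recovered attitude may jump, since no rate limit is imposed. Theorem 2 does not cover state constraints that are active for a positive length of time. Finally, Theorems 1 and 3 concern the relaxation (6). An inexact suite may have $K=\operatorname{conv}D$ at particular angles, or may admit another description of $\operatorname{conv}D$. For suites with only on-axis sensors, such a description follows from [15].

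### A. Second-Order Cone Form

Together with $\|u\|\le1$, the systems (10), (11), and (12) need three, two, and five second-order cones, respectively. Each sensor adds one linear inequality. Multiplying $u$, the auxiliary unknowns, and the constant terms by $\sigma=\Gamma/m$ gives conic constraints on $(T/m,\sigma)$. These are the variables of the logarithmic mass formulation in [1] and [2], so the new constraints can replace the single pointing cone there. The approximation of the throttle bounds in that formulation, the discretization, and the search over $t_f$ are separate matters that we do not address.

## IV. EXAMPLES

*The thrust cone.* For $k=1$ and $b_1=b_0$, any unit vector orthogonal to $n_1$ can serve as the free direction. One of them is oblique to $\omega$ whenever $\omega\times n_1\ne0$. For clear solutions, Theorem 2 thus recovers the unperturbed case of [1, Theorem 1]. It also covers $0\ne\omega\perp n_1$, the equatorial case for a vertical cone, in which [1] perturbs $\omega$.

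*Tilt, ground, and Sun.* Mount all instruments in one plane through the thrust axis, and regard the Sun direction $n_\odot$ as fixed during the descent. Impose a tilt limit about $\hat z$, any number of Sun constraints, and any number of ground-viewing constraints with reference $-\hat z$. If the ground sensors are all canted toward the side $d$, then every $C_i$ lies in $\mathbb R\,n_\odot d^T+\mathbb R_{\ge0}(-\hat zd^T)$. The suite is one-sided and of type A, so it is exact.

*Limits about a nominal frame.* The constraints $R_{ll}\ge\cos\theta_l$, for $l=1,2,3$, with $b_0=e_3$, form a one-sided suite of type C. Take $\theta_1=\theta_2=30^\circ$ and $\theta_3=\pi$. Eliminating the roll from each constraint separately gives only $|u_1|,|u_2|\le1/2$, which even allows thrust along $-E_3$. Lemma 2 gives
$$u_3=\delta_1+\delta_2-1+4a_3\ge\sqrt3-1.$$
The bound is attained with $q_3=0$ and $q_1^2=q_2^2=(1-\cos30^\circ)/2$. The true tilt limit is therefore $42.9^\circ$.

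*A three-beam ground sensor.* Let three beams be canted by $30^\circ$ from $-b_0$, at azimuths $0$ and $\pm\psi$, with $\psi\le120^\circ$. Require each to stay within $45^\circ$ of the nadir. The suite is of type B, and it is one-sided exactly when $\psi\le90^\circ$. At the best roll, a tilt $\tau$ is admissible if and only if
$$\cos30^\circ\cos\tau+\cos\psi\,\sin30^\circ\sin\tau\ge\cos45^\circ .$$
Over the whole roll disc, $\cos\psi$ is replaced by $\max(\cos\psi,0)$. Table I shows that the sign condition matters even for this common arrangement.

**TABLE I. Largest Tilt of a Unit Thrust Direction**

| Beam azimuths | One-sided | In $D$ | In $K$ |
|---|---|---|---|
| $0,\ \pm60^\circ$ | yes | $54.4^\circ$ | $54.4^\circ$ |
| $0,\ \pm90^\circ$ | yes | $35.3^\circ$ | $35.3^\circ$ |
| $0,\ \pm120^\circ$ | no | $22.2^\circ$ | $35.3^\circ$ |

## V. CONCLUSION

Convexifying sensor cones one at a time gives the convex hull of the true thrust directions, at all cone angles, precisely for the one-sided planar, single-reference, and diagonal suites. For these suites the relaxation has a small second-order cone form, and it is lossless for soft landing under the hypotheses of Theorem 2. For every other suite it has a loss on some landing problem. The test uses only boresights and reference directions, so it can be applied when the instruments are placed on the vehicle.

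## APPENDIX

The first lemma turns a circle of maximizers into a test for exactness. Such circles are known from the degenerate cases of Wahba's attitude determination problem [16].

*Lemma 3:* The following hold for an exact suite.

(i) Let $\lambda_i\ge0$, and let $B$ agree with $\sum_i\lambda_iC_i$ on $b_0^\perp$. Suppose that the maximizers of $\langle B,R\rangle$ over $SO(3)$ are exactly the rotations with $Rw=\nu$. Then the numbers $\zeta_i(\nu,w)$ with $\lambda_i>0$ lie on one line.

(ii) For every $\nu$, the numbers $\zeta_i(\nu,b_0)$ lie in a closed half-plane.

(iii) If sensor $l$ is off-axis, the numbers $\zeta_i(n_l,b_0)$ lie on one line.

*Proof:* Under the hypotheses of (i), $B=yb_0^T+\sum_i\lambda_in_ib_i^T$ for some $y$. Let $M_0=\nu w^T$ be the center of the disc, and set $c_i=f_i(M_0)$. Then $M_0b_0\in K=\operatorname{conv}D$, so some admissible $R$ has $y^TRb_0\ge y^TM_0b_0$. Adding the sensor inequalities with weights $\lambda_i$ gives $\langle B,R\rangle\ge\langle B,M_0\rangle$, and the right side is the maximum. Hence $R=M(\xi)$ with $|\xi|=1$, and every inequality with positive weight is tight. By (7),
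$$\operatorname{Re}(\zeta_i\xi)\ge0\ \text{ for all } i,\qquad\text{with equality if }\lambda_i>0 .$$
This proves (i). The choice $\lambda=0$, $B=\nu b_0^T$ proves (ii).

For (iii), suppose that two of the numbers, say $\zeta_1^0$ and $\zeta_2^0$, are independent over $\mathbb R$ at $\nu=n_l$. There $\zeta_l=0$. Turn the basis $(\nu,\nu',\nu'')$ through a small angle about an axis orthogonal to $n_l$. By (8), the choice of axis gives $\zeta_l$ any prescribed argument. Make it a positive multiple of $-(\zeta_1^0+\zeta_2^0)$. For a small enough angle, $\zeta_1,\zeta_2,\zeta_l$ positively span $\mathbb C$, which contradicts (ii). ∎

*Lemma 4:* If two off-axis sensors form an exact suite, with $n_1\nparallel n_2$ and $\beta_1\nparallel\beta_2$, then they form an orthogonal pair.

*Proof:* For small $t>0$, the matrix $C=C_1+tC_2$ has rank two and nonzero singular values $s_1>s_2$. Take right-handed orthonormal bases $(E_l)$ and $(e_l)$ in which $C=\operatorname{diag}(s_1,s_2,0)$. Then $e_3=\pm b_0$. Write $b_i=(b_{i1},b_{i2},b_{i3})$. Applying $C$ to vectors of $b_0^\perp$ orthogonal to $\beta_2$ and to $\beta_1$ shows that, up to nonzero real factors,
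$$n_1\sim(s_1b_{22},-s_2b_{21},0),\qquad n_2\sim(s_1b_{12},-s_2b_{11},0). \tag{17}$$

For $|\chi|<\pi/2$, define $\phi\in(-\pi/2,\pi/2)$ and $s_0$ by
$$s_1\sin\phi=-s_2\sin\chi,\qquad s_0\cos\chi=s_1\cos\phi .$$
Since $|\phi|\le|\chi|$, we have $s_0\ge s_1>s_2$. Put
$$\begin{aligned}\nu&=(\cos\phi,0,\sin\phi),&\nu'&=E_2,&\nu''&=(-\sin\phi,0,\cos\phi),\\ w&=(\cos\chi,0,\sin\chi),&w'&=e_2,&w''&=(-\sin\chi,0,\cos\chi),\end{aligned}$$
and let
$$B=s_0\nu w^T+s_2(\nu'w'^T-\nu''w''^T).$$
Then $Be_1=s_1(\nu\cos\phi-\nu''\sin\phi)=s_1E_1$ and $Be_2=s_2E_2$, so $B$ agrees with $C$ on $b_0^\perp$. In the bases $(\nu,\nu',\nu'')$ and $(w,w',w'')$, (5) gives
$$\langle B,R\rangle=s_0(q_0^2+q_1^2)+(2s_2-s_0)q_2^2-(2s_2+s_0)q_3^2 .$$
Because $s_0>s_2$, the maximizers are exactly the rotations with $q_2=q_3=0$, that is, with $Rw=\nu$. By Lemma 3(i), $\zeta_1\overline{\zeta_2}$ is real.

By (8) and (17), $\zeta_1\sim P_2Q_1$ and $\zeta_2\sim P_1Q_2$, where
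$$P_i=b_{i1}+\mathrm j\,b_{i2}\sin\chi,\qquad Q_i=b_{i2}+\mathrm j(b_{i3}\cos\chi-b_{i1}\sin\chi).$$
Hence $\overline{P_1}Q_1$ and $\overline{P_2}Q_2$ are dependent over $\mathbb R$. With $\tau=\tan\chi$,
$$\overline{P_i}Q_i=b_{i2}(b_{i1}+b_{i3}\tau)\cos^2\chi+\mathrm j\,(b_{i1}b_{i3}-\|\beta_i\|^2\tau)\cos\chi .$$
It follows that, for every real $\tau$,
$$b_{12}(b_{11}+b_{13}\tau)(b_{21}b_{23}-\|\beta_2\|^2\tau)=b_{22}(b_{21}+b_{23}\tau)(b_{11}b_{13}-\|\beta_1\|^2\tau). \tag{18}$$

Let $t\to0$ along a sequence on which the bases converge. In the limit $e_1\parallel\beta_1$, so $b_{12}=0$ and $b_{22}\ne0$. The last factor in (18) is a nonzero polynomial in $\tau$, so $b_{21}=b_{23}=0$. Thus $b_2$ is orthogonal to $\beta_1$ and to $b_0$. Exchanging the two sensors shows that $b_0,b_1,b_2$ are orthonormal.

Return to a fixed small $t$. Now (18) reads $b_{11}b_{12}=b_{21}b_{22}$, while orthonormality gives $b_{11}b_{12}+b_{21}b_{22}=0$. Both products vanish, so $b_1$ and $b_2$ are right singular vectors of $C$. Their images $Cb_1=n_1$ and $Cb_2=tn_2$ are therefore orthogonal. ∎

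The last lemma shows that inexactness is not an artifact of contradictory sensor requirements.

*Lemma 5:* If a thin suite is not exact, then $K\ne\operatorname{conv}D$ at some angles for which the admissible attitudes have nonempty interior.

*Proof:* Write $K(c)$ and $D(c)$ for thresholds $c\in(-\infty,1]^k$. A threshold below $-1$ has the same effect as $-1$. Say that $c$ *fails* if $K(c)\ne\operatorname{conv}D(c)$.

Let $c$ fail, and lower all its entries by $\delta>0$. As $\delta\downarrow0$, the compact sets $D$ decrease to $D(c)$, so the lowered thresholds still fail for small $\delta$. Their set $K$ has interior, because it contains a ball of radius $\delta/2$ about $(1-\delta/2)u$ for any $u\in K(c)$. If $D(c)\ne\emptyset$, their admissible attitudes also have interior, and we are done.

We may therefore assume that $D(c)=\emptyset$ and that $K(c)$ has interior. It suffices to find a failing $c^*$ with $D(c^*)\ne\emptyset$.

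Let $R_0$ minimize the continuously differentiable function
$$\Phi(R)=\sum_i\max(c_i-f_i(R),0)^2$$
over $SO(3)$. Put $\lambda_i=\max(c_i-f_i(R_0),0)$ and $c^*=c-\lambda$. Then $\lambda\ne0$, and $R_0$ is admissible for $c^*$.

Every attitude $R$ admissible for $c^*$ has $\max(c_i-f_i(R),0)\le\lambda_i$ for all $i$. Equality holds by the minimality of $\Phi(R_0)$, so $R$ also minimizes $\Phi$. It is therefore a critical point of $\ell=\sum_i\lambda_if_i$ on $SO(3)$, with value $\lambda^Tc^*$. As $\ell$ is a quadratic form in $q$, the quaternions of all these attitudes lie in one eigenspace of that form.

Suppose that this eigenspace has dimension at least three. Then there are constants $\kappa_0,\kappa_1$ and a unit quaternion $q_*$, with rotation $R_*$, such that
$$\ell(R)=\kappa_0+\kappa_1\big(4(q_*^Tq)^2-1\big)=\kappa_0+\kappa_1\langle R_*,R\rangle\qquad\text{on }SO(3).$$
Since $\mathcal O$ has interior, this gives $\sum_i\lambda_in_ib_i^T=\kappa_1R_*$. Thinness forces $\kappa_1=0$, so $\ell=0$. But any $M\in\mathcal O$ satisfying the constraints for $c$ has
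$$\ell(M)\ge\lambda^Tc>\lambda^Tc^*=\ell(R_0),$$
a contradiction.

The quaternions in question therefore have the form $q'\cos\psi+q''\sin\psi$, with fixed orthonormal $q',q''$. Their thrust directions are affine functions of $(\cos2\psi,\sin2\psi)$, so $D(c^*)$ lies in an affine plane. Since $K(c^*)\supseteq K(c)$ has interior, $c^*$ fails. ∎
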